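# One Shape, Many Geometries: the limits of identifying a process from its observed carré du champ

Claude

*Autonomous unpublished manuscript*

## Abstract

When a diffusion is measured through an unknown smooth embedding, its distribution and its observed *carré du champ* (CDC) determine its intrinsic geometry. We show that this can fail as soon as the observation is not bi-Lipschitz. Take a closed connected submanifold of $\mathbb R^D$ of dimension at least two, and any family of unit-volume metrics on it which, with their inverses, are bounded in $C^2$. We construct **a single set in $\mathbb R^D$ that is a copy of all of them**, through injective, 1-Lipschitz maps that are isometric almost everywhere. The corresponding Brownian motions have the same observed distribution and the same CDC. The inverse maps miss being Lipschitz by a factor that diverges as slowly as we wish, and this is sharp. The lost information survives at positive lags. The distribution, with the conditional mean and covariance over any interval of lags, identifies a reversible diffusion on a closed manifold through **every injective Lipschitz observation**, provided the geometry is two-dimensional or real-analytic.

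## 1 Introduction

A sensor changes the apparent shape of whatever it measures. To undo this, we can use the fluctuations of the system as a ruler, since their covariance records how each direction has been stretched. The infinitesimal covariance is the **carré du champ** (CDC). Intrinsic Geometry Matching (IGM; Lecha, Bronstein and Jones, 2026) learns it from transitions, with the aim of recovering the geometry of the hidden process under an arbitrary observation.

This aim rests on an **identifiability** question. If the observation is injective, and we know the data distribution and the CDC exactly, do we know the geometry? For a smooth embedding, the chain rule says yes. But the CDC exists and is bounded for every Lipschitz observation, and diffusion geometry is meant to work beyond the smooth setting. Moreover, general embedding theorems for finite-dimensional measurements guarantee only an inverse that is Hölder, or Lipschitz up to logarithms (Hunt and Kaloshin, 1999; Olson and Robinson, 2010).

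We show that the answer is then no, even when the observed CDC has full rank and is perfectly conditioned. For example, one surface in $\mathbb R^3$ can be an almost-everywhere isometric copy of both the round sphere and any chosen ellipsoid of the same area. Brownian motions on the two give identical distributions and CDCs, despite their different distances, curvatures and spectra.

The loss occurs in the limit of zero lag. IGM uses finite-lag moments as approximations to the CDC, but we find that they can carry strictly more information than their limit.

**Main contributions:**

- **C1.** All metrics in a bounded unit-volume family on a closed manifold of dimension $d\ge2$ have a common observed geometry, under almost bi-Lipschitz observations (Theorem 3.1).
- **C2.** This regularity is sharp. A bound $\nu(B(y,r))\le Cr^d$ on the data distribution restores identifiability, and no diverging factor can be allowed in it (Theorem 4.1).
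- **C3.** Finite-lag means and covariances restore identifiability for all injective Lipschitz observations of closed surfaces and closed real-analytic geometries (Theorem 4.2).
- **C4.** We derive consequences for the choice of loss with smooth observations, and for approximation in Sobolev spaces (Section 5).

## 2 Background

### 2.1 Observed diffusion geometry

A **geometry** $(M,g,\mu)$ is a closed connected smooth Riemannian manifold of dimension $d\ge2$, with a probability measure $\mu=\rho\,\mathrm{vol}_g$ of smooth positive density. It is *real-analytic* if $M$, $g$ and $\rho$ are. Its reversible diffusion $Z_t$ has generator $L=\Delta_g+g(\nabla\log\rho,\nabla\cdot)$ and semigroup $P_t$ (Bakry, Gentil and Ledoux, 2014). Constant $\rho$ gives Brownian motion.

An **observation** is an injective Lipschitz map $\Phi:M\to\mathbb R^D$. Its **observed geometry** is the pair
$$
\nu=\Phi_\sharp\mu,\qquad G(\Phi(x))=(D_x\Phi)\,g_x^{-1}(D_x\Phi)^\top ,
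$$
where $G$ is defined $\nu$-almost everywhere. For $X_t=\Phi(Z_t)$, the population targets of mean-centred IGM are
$$
m_\tau(y)=\mathbb E[X_\tau\mid X_0=y],\qquad G_\tau(y)=\tfrac1{2\tau}\operatorname{Cov}[X_\tau\mid X_0=y].
$$
As $\tau\to0$, we have $G_\tau(\Phi(x))\to G(\Phi(x))$ wherever $\Phi$ is differentiable.

### 2.2 Recovering geometry from diffusion

Local covariances were used to remove observation distortion by Levin (2006) and Singer and Coifman (2008). Recent estimation and identifiability results assume a smooth embedding or a $C^2$ diffeomorphism (McErlean and Wu, 2026; Wang et al., 2026). The whole heat semigroup is known to determine a manifold (Arendt, Biegert and ter Elst, 2012). We ask what follows from two conditional moments, or from their limit.

The pair $(\nu,G)$ gives the Dirichlet energy of smooth functions of the data. Such functions need not be dense in the energy space. This is known for weighted Sobolev spaces (Zhikov, 1998), and for regular subspaces of one-dimensional Brownian motion, where derivatives vanish on a set of positive measure (Fang, Fukushima and Ying, 2005). Sturm (1997) showed that an intrinsic distance need not determine a diffusion with rough coefficients. In our examples, the latent geometries are smooth and prescribed, and $G$ has rank $d$ almost everywhere.

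### 2.3 Convex integration

The Nash–Kuiper theorem gives one metric many shapes (Nash, 1954; Kuiper, 1955). For Lipschitz versions, see Gromov (1986) and Kirchheim, Spadaro and Székelyhidi (2015). Our problem is to give one shape many metrics. We borrow Nash's decomposition of a metric into squares, and the lamination method under a volume constraint of Müller and Šverák (1999).

The closest constructions we know are homeomorphisms with a prescribed approximate derivative (Goldstein, Grochulska and Hajłasz, 2025), and related examples with nearly Lipschitz moduli (Goldstein and Hajłasz, 2018). These concern the map *between* two latent spaces. We also need an injective map into $\mathbb R^D$ that is Lipschitz for every latent metric at once.

## 3 Flexibility of observed geometry

A family $\mathcal G$ of smooth metrics on $M$ is **bounded** if $g$ and $g^{-1}$ are bounded in $C^2$, uniformly over $g\in\mathcal G$. Every finite family is bounded. A **gauge** is a nonincreasing function $\omega:(0,\infty)\to[1,\infty)$ with $\omega(r)\to\infty$ as $r\to0$. We write $\mathcal H^d$ for Hausdorff measure.

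**Theorem 3.1 (One shape, many geometries).** *Let $M\subset\mathbb R^D$ be a closed connected smooth submanifold of dimension $d\ge2$. Let $\mathcal G$ be a bounded family of metrics of volume one on $M$, and let $\omega$ be a gauge. There are a compact set $S\subset\mathbb R^D$, a constant $c>0$, and homeomorphisms $\Phi_g:M\to S$ such that, for every $g\in\mathcal G$:*

1. *For all $x\ne y$,*
$$
c\,\frac{\operatorname{dist}_g(x,y)}{\omega(\operatorname{dist}_g(x,y))}\le|\Phi_g(x)-\Phi_g(y)|\le\operatorname{dist}_g(x,y).\tag{1}
$$
2. *$D_x\Phi_g:(T_xM,g)\to\mathbb R^D$ is a linear isometric embedding for almost every $x$.*
3. *Brownian motion on $(M,g)$, observed through $\Phi_g$, has $\nu=\mathcal H^d|_S$, and $G$ is the orthogonal projector onto the approximate tangent space of $S$.*

*In particular, the observed geometry is the same for all $g\in\mathcal G$.*

**Volume is the only obstruction for two metrics.** If $G$ has rank $d$ almost everywhere, the area formula gives $\mathrm{vol}_g(M)=\int_S(\det{}'G)^{-1/2}\,d\mathcal H^d$, where $\det'$ is the product of the nonzero eigenvalues. So two Brownian motions on $M$ can share a full-rank observed geometry *if and only if* their metrics have equal volume.

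**Infinite families need some restriction.** The coordinates of $\Phi_g$ have total energy $d$, so every $g\in\mathcal G$ has spectral gap at most $d/\operatorname{tr}\operatorname{Cov}(\nu)$. For $d\ge3$, unit-volume metrics can have arbitrarily large gaps (Colbois and Dodziuk, 1994).

**The construction trades disagreement for rank.** Volume-preserving shears make all the metrics agree on a hyperplane. One further shear makes them agree completely on alternating thin layers. They disagree more on the remaining layers, but there we lower the rank of the observation. After $d$ rounds, the observation is almost constant on the layers where the metrics still disagree. On those layers we can keep shearing without breaking the Lipschitz bound. The proof is in Apps. A and B.

> **Principle 1: equivariance does not imply identifiability.** An injective observation with a perfectly conditioned CDC can be compatible with infinitely many smooth geometries.

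## 4 Recovering identifiability

Let $\Phi_0,\Phi_1$ be observations of geometries $(M_0,g_0,\mu_0)$ and $(M_1,g_1,\mu_1)$, with the same distribution $\nu$. Both have image $S=\operatorname{supp}\nu$, so
$$
T=\Phi_1^{-1}\circ\Phi_0:M_0\to M_1
$$
is a measure-preserving homeomorphism. Identifiability means that $T$ is an isometry.

### 4.1 The bi-Lipschitz threshold is sharp

**Theorem 4.1 (Rigidity from regularity).** *Suppose the two observed geometries agree.*

1. *If $\nu(B(y,r))\le Cr^d$ for all $y$ and $r$, then $T$ is an isometry. This applies if either observation is bi-Lipschitz.*
2. *If both observations are $C^1$, then $T$ is a local isometry on a dense open set.*

The first part is an elementary form of Lipschitz–volume rigidity (compare Meier and Ntalampekos, 2024), and uses the covering argument for regular maps (David and Semmes, 2000). Its role is to locate the threshold. By (1), the examples of Theorem 3.1 satisfy $\nu(B(y,r))\le C(r\,\omega(r))^d$, with $\omega$ diverging arbitrarily slowly. The second part shows that those examples cannot in general be $C^1$.

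> **Principle 2: the data distribution can certify identifiability.** The CDC is sufficient when balls of radius $r$ have mass $O(r^d)$.

### 4.2 Finite lags retain the geometry

**Theorem 4.2 (Rigidity from finite lags).** *Suppose two injective Lipschitz observations have the same $\nu$, and the same $m_\tau$ and $G_\tau$ for all $\tau$ in a nonempty open interval. Then $T$ is a local isometry on a dense open set. If $d=2$, or if at least one of the geometries is real-analytic, then $T$ is an isometry.*

The interval need not be near zero, and nothing is assumed about the moduli of continuity of the inverse maps. The conditional mean reveals eigenfunctions that are smooth on both latent manifolds, however irregular the observations are. The covariance then fixes the metric. Both theorems are proved in App. C.

> **Principle 3: keep the mean and the dependence on lag.** They can distinguish geometries that the infinitesimal CDC cannot.

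## 5 Consequences

### 5.1 Flat tori

Lecha, Bronstein and Jones test IGM on a flat torus observed in $\mathbb R^3$. For any $A>1$, the tori $\mathbb R^2/(a\mathbb Z\times a^{-1}\mathbb Z)$ with $1\le a\le A$ form a bounded unit-volume family. Their diameters are $\frac12\sqrt{a^2+a^{-2}}$ and their spectral gaps are $4\pi^2/a^2$. Theorem 3.1 gives them one observed geometry in $\mathbb R^3$. Hence no function of $(\nu,G)$ approximates either quantity within a fixed factor over all observations of flat tori. By Theorem 4.2, the finite-lag targets determine both.

### 5.2 Smooth observations and the choice of loss

The finite stages of the construction give an instability result for smooth embeddings.

**Corollary 5.1.** *In the setting of Theorem 3.1, for every $\varepsilon>0$ there are smooth embeddings of the $(M,g)$ that satisfy (1) with $c$ independent of $\varepsilon$, have the same distribution $\nu$, and have CDCs with $\int\|G_g-G_{g'}\|_F^2\,d\nu\le\varepsilon$ for all $g,g'\in\mathcal G$.*

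The proof is in App. B. A small Frobenius error therefore does not certify the geometry.

The LogDet divergence behaves differently. For smooth embeddings with the same image, its value on the common tangent space is
$$
\sum_j(\sigma_j^2-1-\log\sigma_j^2)\ge\sum_j(\sigma_j-1)^2,
$$
where $\sigma_j$ are the singular values of $DT$. Kupferman, Maor and Shachar (2019) prove that maps between fixed compact oriented $d$-manifolds whose derivatives approach rotations in $L^2$ have a subsequence converging to an isometric immersion. Between closed connected manifolds of equal volume, such an immersion is an isometry. So for two fixed non-isometric unit-volume metrics on an orientable $M$, the mean LogDet divergence is bounded away from zero over all smooth embeddings with a common $\nu$.

### 5.3 Stone–Weierstrass fails in energy norm

**Corollary 5.2.** *If $\mathcal G$ contains two non-isometric metrics, then $\{f\circ\Phi_g:f\in C^\infty(\mathbb R^D)\}$ is not dense in $H^1(M,g)$ for any $g\in\mathcal G$. This holds although the algebra separates points and its differentials span almost every cotangent space.*

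The proof is in App. C. In Dirichlet-form language, all these Brownian motions share one proper regular subspace, whose CDC has full rank.

## 6 Conclusion

The distribution and CDC identify a geometry under bi-Lipschitz observations, and can fail to do so under any weaker modulus for the inverse. The failure covers whole bounded families of unit-volume metrics. Finite-lag moments recover the missing information for surfaces and real-analytic geometries.

Our examples use Brownian motion without drift, and we do not claim that they are typical. Theorem 4.2 is a population statement and gives no rates. We have not proved its global conclusion for general smooth geometries with $d\ge3$, or from a single lag.

## A Matching metrics at a point

This appendix contains the linear algebra behind Theorem 3.1. We first match finitely many metrics, with bounds that do not depend on their number. We then find an open set of states in which the procedure can be repeated indefinitely.

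**States.** A *state* on $\mathbb R^d$ is $s=((\gamma_g)_{g\in\mathcal G};h)$. The $\gamma_g$ are quadratic forms with a common determinant, lying in a compact set of positive definite forms. The form $h$ is positive semidefinite. We give states the topology of uniform convergence in $g$. The *distortion* and *stretch*
$$
\Lambda(s)=\sup_{g,g',\,v\ne0}\frac{\gamma_g(v)}{\gamma_{g'}(v)},\qquad \ell(s)=\sup_{g,\,v\ne0}\frac{h(v)}{\gamma_g(v)}
$$
are continuous. A state is *short* if $\ell<1$, *matched* if $\Lambda=1$, and *collapsed* if $h=0$. It is *$\varepsilon$-isometric* if $\inf_{g,\,v\ne0}h(v)/\gamma_g(v)>1-\varepsilon$.

**Moves.** Write $(a\otimes\xi)v=\xi(v)a$ and $A^*\gamma(v)=\gamma(Av)$. A *move* is a path of states $s_t$, for $t\in[t_-,t_+]$ with $t_-<0<t_+$, of one of two kinds. In both, $\xi$ is a nonzero covector.

- A **shear** replaces $\gamma_g$ by $(I+t\,a_g\otimes\xi)^*\gamma_g$ and $h$ by $(I+t\,a\otimes\xi)^*h$. The vectors $a_g\in\ker\xi$ take finitely many values, and $1+t\xi(a)\ge0$ on the interval.
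- A **corrugation** fixes each $\gamma_g$ and replaces $h$ by $h+t^2\xi^2$.

The endpoints $s_{t_\pm}$ receive weights $p_\pm=|t_\mp|/(t_+-t_-)$, so $p_-t_-+p_+t_+=0$. A *splitting* is a finite binary tree, possibly trivial, made by applying further moves to endpoints. Weights multiply along branches. A splitting *lies in* a set if its root and all its paths do.

The parameters of a splitting can be applied to any other root, and the resulting paths depend continuously on that root, uniformly in $t$. We call this *stability*.

**Lemma A.1 (Match or collapse).** *There is a continuous nondecreasing $K:[1,\infty)\to[1,\infty)$, depending only on $d$, with $K(1)=1$ and the following property. If the $\gamma_g$ take finitely many values, then $s$ has a splitting by shears along which $\ell\le K(\Lambda(s))\,\ell(s)$. Every leaf is matched or collapsed, and the matched leaves have total weight at least $1/2$.*

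*Proof.* We may assume $\Lambda=\Lambda(s)>1$. Fix an index $*\in\mathcal G$ and a hyperplane $H$, with $H\supset\ker h$ if $h\ne0$. One round consists of two steps.

*Step 1: match on $H$.* Group the indices by the value $\gamma$ of $\gamma_g$, and set $\eta=\sqrt{\Lambda^2-1}$. For each group,
$$
0\le(\Lambda\gamma_*-\gamma)|_H\le\eta^2\gamma|_H .
$$
This difference is therefore a sum of at most $d-1$ squares $\zeta^2$ of covectors on $H$, each of $\gamma$-norm at most $\eta$.

We add these squares one at a time. Let $n$ be a unit normal to $H$ for the current value of $\gamma$, and extend $\zeta$ by $\zeta(n)=0$. Shear with covector $\zeta$ and $t\in[-1,1]$, taking $a_g=n$ on this group, $a_g=0$ on the others, and $a=0$. For $v\in H$,
$$
\gamma(v+t\zeta(v)n)=\gamma(v)+t^2\zeta(v)^2 .
$$
So both endpoints add $\zeta^2$ to $\gamma|_H$. After treating every group on every branch, all the metrics agree on $H$ at each leaf, and $h$ is unchanged.

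The map $n\otimes\zeta$ has square zero. Its norm is at most $\eta$, since $\gamma|_H$ only increases. Each metric is affected by at most $d-1$ shears along a branch, so it stays within a factor $(1+\eta)^{2(d-1)}$ of its initial value. This bound does not depend on the number of groups.

*Step 2: match the normals.* Take a leaf from Step 1, with distortion $\Lambda'$ and stretch $\ell'$. If $\Lambda'=1$, stop. Otherwise write $H=\ker\xi$, and let $n_g$ be the $\gamma_g$-unit normal with $\xi(n_g)>0$. The metrics agree on $H$ and have equal determinants, so $\xi(n_g)$ does not depend on $g$. Normalise it to be $1$.

Then $a_g=n_g-n_*$ lies in $H$. Since $1+\gamma_*(a_g)=\gamma_*(n_g)\le\Lambda'$, its length is at most $\eta'=\sqrt{\Lambda'-1}$. Put $q=\min(1,\sqrt{\eta'})$, and shear with
$$
a_g=n_g-n_*,\qquad a=q\,n_*,\qquad t\in[-1/q,\,1].
$$
At $t=1$, the map $I+a_g\otimes\xi$ fixes $H$ and sends $n_*$ to $n_g$, so it pulls $\gamma_g$ back to $\gamma_*$. This endpoint is matched and has weight $1/(1+q)\ge1/2$. At $t=-1/q$, the form $h$ is pulled back by the projection onto $H$ along $n_*$. If $h\ne0$, its kernel becomes $\ker h\oplus\mathbb Rn_*$, so its rank drops.

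Along this path each metric changes by a factor of at most $(1+\eta'/q)^2$, and $I+t\,a\otimes\xi$ has $\gamma_*$-norm at most $1+q$. Hence
$$
\Lambda(s_t)\le\Lambda'(1+\eta'/q)^4,\qquad \ell(s_t)\le\ell'\,\Lambda'(1+q)^2(1+\eta'/q)^2 .
$$

Note that $\eta'/q=\max(\eta',\sqrt{\eta'})$. So throughout one round, both the distortion and the growth factor of $\ell$ are bounded by a continuous nondecreasing function of $\Lambda$ that equals $1$ at $\Lambda=1$. Repeat the round on every leaf that is neither matched nor collapsed. The rank drops each time, so at most $d$ rounds are needed. Composing the bounds gives $K$. ∎

Define the open set of short states
$$
\mathcal O=\{s:K(\Lambda(s))\,\ell(s)<1\}.
$$
Call $s$ **admissible** if it has a splitting by shears, lying in the short states, with all leaves in $\mathcal O$. This condition is invariant under linear changes of coordinates, and it is open by stability.

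Every state on a path of such a splitting is itself admissible. Indeed, at an interior time $t$ we have $1+t\xi(a)>0$, and with $a'=a/(1+t\xi(a))$,
$$
(I+t\,a\otimes\xi)(I+t'a'\otimes\xi)=I+(t+t')\,a\otimes\xi .
$$
The same identity holds for each $a_g$, with $a_g'=a_g$. So the same path is also a shear based at $s_t$.

**Lemma A.2 (Almost isometric splittings).** *Let $\varepsilon\in(0,1)$. Every admissible state has splittings, lying in the admissible states, whose $\varepsilon$-isometric leaves have total weight arbitrarily close to $1$.*

*Proof.* By definition of admissibility, we may start from $s\in\mathcal O$. Choose $\kappa<1$ larger than both $K(\Lambda(s))\ell(s)$ and $1-\varepsilon$. Choose $\delta>0$ so small that
$$
K((1+\delta)^2)\,(1+\delta)\kappa<1,\qquad \kappa/(1+\delta)>1-\varepsilon .\tag{2}
$$
Replace each $\gamma_g$ by a member $\gamma_g'$ of a finite subfamily, with $(1+\delta)^{-1}\gamma_g'\le\gamma_g\le(1+\delta)\gamma_g'$. Keep $h$, and call the result $s'$. Its distortion and stretch are at most those of $s$.

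Split $s'$ using Lemma A.1, so that $\ell<\kappa$ throughout. At a matched leaf with common metric $\gamma$, the form $\kappa\gamma-h$ is a sum of $d$ squares. Thus $d$ corrugations on $[-1,1]$ raise $h$ to $\kappa\gamma$.

Now apply the same moves to $s$. The comparison between $\gamma_g$ and $\gamma_g'$ persists, because both are pulled back by the same matrices. So $\ell\le(1+\delta)\kappa<1$ throughout. Collapsed leaves lie in $\mathcal O$. The formerly matched leaves and their corrugation paths have $\Lambda\le(1+\delta)^2$. By (2), they lie in $\mathcal O$ and end at $\varepsilon$-isometric states.

This splitting therefore lies in the admissible states. At least half its weight is $\varepsilon$-isometric, and the other leaves are in $\mathcal O$. Repeating on those leaves proves the lemma. ∎

## B Constructing the common shape

We realise moves as rapid oscillations of smooth maps. Each step has bi-Lipschitz bounds that do not depend on its frequency, which is what allows an arbitrary gauge. We then pass to the limit.

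**Configurations.** Fix a smooth positive probability measure $\mu$ on $M$. A *configuration* consists of a smooth embedding $\Phi:M\to\mathbb R^D$ and smooth diffeomorphisms $\psi_g$ of $M$ with $(\psi_g)_\sharp\mu=\mathrm{vol}_g$. We require $\psi_g^{\pm1}$ to be bounded in $C^2$, uniformly in $g$. Its observations and its state at $x$ are
$$
\Phi_g=\Phi\circ\psi_g^{-1},\qquad s(x)=\big(((\psi_g^*g)_x)_g;\ |D_x\Phi\,\cdot|^2\big).
$$
All these observations have image $\Phi(M)$ and distribution $\Phi_\sharp\mu$. The metrics $\psi_g^*g$ all have volume measure $\mu$, and $s(x)$ is continuous in charts.

A configuration is *good* if every $s(x)$ is admissible and
$$
\inf_{g,\,x\ne y}\ |\Phi_g(x)-\Phi_g(y)|\,\frac{\omega(\operatorname{dist}_g(x,y))}{\operatorname{dist}_g(x,y)}>c.\tag{3}
$$
Admissible states are short, so the observations of a good configuration satisfy (1).

**A starting configuration.** We use the construction of Moser (1965). Write $\mathrm{vol}_g=\rho_g\mu$, and solve $\operatorname{div}_\mu\nabla u_g=1-\rho_g$ using a fixed background metric. Let $\psi_g$ be the time-one flow of $\nabla u_g/(1-t+t\rho_g)$. The continuity equation gives $(\psi_g)_\sharp\mu=\mathrm{vol}_g$, and Schauder estimates give the uniform $C^2$ bounds. Let $\Phi$ be a small multiple of the inclusion, so that every $s(x)$ is in $\mathcal O$. The $\Phi_g$ are uniformly bi-Lipschitz, so (3) holds for some $c>0$. We fix this $c$.

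For fixed $\varepsilon$ and admissible $s$, let $w_n(s)$ be the supremum of the weight on $\varepsilon$-isometric leaves, over splittings of depth at most $n$ lying in the admissible states. Then $w_0$ is the indicator of being $\varepsilon$-isometric. Each $w_n$ is lower semicontinuous by stability, and $w_n\uparrow1$ by Lemma A.2.

**Lemma B.1 (Realising one move).** *Suppose a good configuration satisfies $\int w_{n+1}(s(x))\,d\mu>\alpha$. Then there is a good configuration with $\int w_n(\tilde s(x))\,d\mu>\alpha$, whose observations are arbitrarily close to the original ones, uniformly in $x$ and $g$.*

*Proof.* Fix a small $\eta>0$. Cover $M$, up to a null set, by finitely many disjoint charts in which $\mu$ is Lebesgue measure.

*Localisation.* At a point $x_0$, choose a move $s_t$ from $s(x_0)$, possibly constant, lying in the admissible states and satisfying
$$
p_-w_n(s_{t_-})+p_+w_n(s_{t_+})>w_{n+1}(s(x_0))-\eta .
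$$
Multiplying $t_\pm$ by a factor slightly below $1$ preserves the weights and, by lower semicontinuity, this inequality. So for a shear we may assume $1+t\xi(a)>0$ on the closed interval.

Choose a tolerance such that states within it of the path are admissible, and states within it of $s_{t_\pm}$ have $w_n>w_n(s_{t_\pm})-\eta$. Let $B$ be a sufficiently small ball about $x_0$.

Let $\sigma$ be a smooth periodic function with mean zero and values in $[t_-,t_+]$, equal to $t_\pm$ on a fraction of its period close to $p_\pm$. Mollifying a step function gives such a $\sigma$. Take periodic $\Sigma_1,\Sigma_2$ with $\Sigma_2'=\Sigma_1$ and $\Sigma_1'=\sigma$. Take $\chi\in C_c^\infty(B;[0,1])$ equal to $1$ on nearly all of $B$. For a large frequency $\lambda$, set
$$
t(x)=\chi(x)\,\sigma(\lambda\xi(x)),\qquad r(x)=\lambda^{-1}\chi(x)\,\Sigma_1(\lambda\xi(x)).
$$
Then $t(x)\in[t_-,t_+]$ and $Dr=t(x)\xi+O(\lambda^{-1})$.

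*Shears.* Choose $b$ with $\xi(b)=1$, and define
$$
f=\lambda^{-2}\chi\,\Sigma_2(\lambda\xi(x)),\qquad v_g=(\partial_bf)\,a_g-(\partial_{a_g}f)\,b .
$$
The field $v_g$ is divergence-free and supported in $B$. Since $\xi(a_g)=0$,
$$
v_g=O(\lambda^{-1}),\qquad \xi(v_g)=O(\lambda^{-2}),\qquad Dv_g=t(x)\,a_g\otimes\xi+O(\lambda^{-1}).
$$
Along its flow for unit time, both $x$ and the phase $\lambda\xi(x)$ change by $O(\lambda^{-1})$, and hence so does $t(x)$. The time-one flow $\varphi_g$ preserves $\mu$. Because $(a_g\otimes\xi)^2=0$, the variational equation gives
$$
D\varphi_g=I+t(x)\,a_g\otimes\xi+O(\lambda^{-1}).
$$

Next let $\varphi(x)=x+r(x)a$. Its derivative is $I+t(x)\,a\otimes\xi+O(\lambda^{-1})$, with determinant bounded away from zero for large $\lambda$. It is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism, and it is the identity outside $B$. Replace $\psi_g$ by $\psi_g\circ\varphi_g$ and $\Phi$ by $\Phi\circ\varphi$.

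*Corrugations.* Since $M$ is closed, $D>d$. Let $N$ be a smooth unit normal field to $\Phi$ on $B$, and replace $\Phi$ by $\Phi+rN$. The induced form changes by $t(x)^2\xi^2+O(\lambda^{-1})$.

*The new states.* In both cases, if $B$ is small and then $\lambda$ is large, the new state at $x\in B$ is within the chosen tolerance of $s_{t(x)}$. It is therefore admissible. By periodic averaging, $t(x)=t_\pm$ on fractions of $B$ close to $p_\pm$, so we can arrange that
$$
\int_Bw_n(\tilde s)\,d\mu\ge\mu(B)\big(w_{n+1}(s(x_0))-3\eta\big).
$$
If $x_0$ is a Lebesgue point of $w_{n+1}(s(\cdot))$ and $B$ is small, the right side is at least $\int_Bw_{n+1}(s)\,d\mu-4\eta\mu(B)$. By Vitali's theorem, finitely many disjoint balls of this kind cover all but measure $\eta$. Perturbing in all of them gives
$$
\int w_n(\tilde s)\,d\mu\ge\int w_{n+1}(s)\,d\mu-5\eta>\alpha
$$
for small $\eta$. Only finitely many distinct maps $\varphi_g$ occur, so the new $\psi_g^{\pm1}$ are again bounded in $C^2$ uniformly in $g$.

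*Injectivity and the gauge.* Let $\pi$ be the nearest-point projection onto the old submanifold $\Phi(M)$. It is Lipschitz on a fixed closed tubular neighbourhood. For large $\lambda$, the new map satisfies $\pi\circ\tilde\Phi=\Phi\circ\varphi$, where $\varphi$ now combines the diffeomorphisms from all the sheared balls. So $\tilde\Phi$ is an embedding.

The derivatives of $\varphi^{\pm1}$ and $\varphi_g^{\pm1}$ are bounded independently of $\lambda$. Hence
$$
|\tilde\Phi_g(x)-\tilde\Phi_g(y)|\ge C^{-1}\operatorname{dist}_g(x,y),
$$
with $C$ independent of $\lambda$ and $g$. Choose $r_0$ with $\omega(r_0)\ge2cC$. For pairs at distance at most $r_0$, the expression in (3) is at least $2c$. For the other pairs, the factor $\omega(\operatorname{dist}_g)/\operatorname{dist}_g$ is at most $\omega(r_0)/r_0$. Since $\tilde\Phi_g\to\Phi_g$ uniformly in $x$ and $g$ as $\lambda\to\infty$, the strict inequality (3) persists. ∎

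**Proof of Theorem 3.1.** Given a good configuration and $\varepsilon\in(0,1)$, monotone convergence gives $n$ with $\int w_n(s)\,d\mu>1-\varepsilon$. Applying Lemma B.1 $n$ times gives an arbitrarily close good configuration that is $\varepsilon$-isometric on a set of measure greater than $1-\varepsilon$.

Do this successively with $\varepsilon=2^{-k}$, obtaining observations $\Phi_g^k$. The uniform $C^2$ bounds make $R_k=\sup_g\|\Delta_g\Phi_g^k\|_\infty$ finite. We require all changes after stage $k$ to total at most $2^{-k}/(1+R_k)$ in the uniform norm.

The maps $\Phi_g^k$ then converge uniformly to maps $\Phi_g$ satisfying (1), which are therefore homeomorphisms onto their images. At each stage the image is independent of $g$, so the limits have a common image $S$.

To prove part 2, expand the square and integrate by parts:
$$
\begin{aligned}
\int|D\Phi_g|_g^2\,d\mathrm{vol}_g
&\ge\int|D\Phi_g^k|_g^2\,d\mathrm{vol}_g-2\int\langle\Delta_g\Phi_g^k,\Phi_g-\Phi_g^k\rangle\,d\mathrm{vol}_g\\
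&\ge d\,(1-2^{-k})^2-2^{1-k}.
\end{aligned}
$$
Here $|\cdot|_g$ is the Hilbert–Schmidt norm. Letting $k\to\infty$, the energy is at least $d$. All $d$ singular values of $D\Phi_g$ are at most $1$, and the volume is $1$, so they equal $1$ almost everywhere.

For part 3, the area formula and injectivity give $(\Phi_g)_\sharp\mathrm{vol}_g=\mathcal H^d|_S$. By part 2, $G$ is the orthogonal projector onto the range of $D\Phi_g$. Almost everywhere, this range is the approximate tangent space of the rectifiable set $S$, which does not depend on the parametrisation (Federer, 1969, §3.2). ∎

**Proof of Corollary 5.1.** Use stage $k$ above. The observations are smooth and have a common distribution and common tangent spaces. On these tangent spaces, the eigenvalues of each $G_g$ lie in $(0,1)$. Outside a common set of measure at most $2^{-k}$, they exceed $1-2^{-k}$. The integral is therefore at most $d\,(4^{-k}+2^{-k})$. ∎

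## C Proofs of identifiability

We first obtain a local isometry from a separating family of functions that are differentiable on both manifolds. Finite-lag moments supply such a family, made of eigenfunctions. Their regularity lets us extend the local isometry. Throughout, we identify both $M_i$ with $S$.

**Lemma C.1 (Common differentiable functions).** *Suppose the observed geometries agree, and a family $\mathcal U$ of functions that are $C^1$ on both manifolds separates points. Let $\Omega$ be the set where their differentials span both cotangent spaces. Then $\Omega$ is open and dense, and $T$ is a local isometry on $\Omega$.*

*Proof.* Spanning is an open condition. Suppose the maximal rank on some nonempty open subset of $M_i$ is $k<d$. Near a point of rank $k$, choose $k$ members of $\mathcal U$ with independent differentials. All other differentials lie in their span, so every member is constant on their connected level sets. These have positive dimension, contradicting separation. So $\Omega$ is the intersection of two dense open sets.

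On $\Omega$, members of $\mathcal U$ give charts for each manifold, so $T$ is a local $C^1$ diffeomorphism. The chain rule and equality of the CDCs give
$$
D\Phi_0\,\big(g_0^{-1}-(T^*g_1)^{-1}\big)\,D\Phi_0^\top=0\quad\text{almost everywhere on }\Omega .
$$
The image under $\Phi_0$ of any closed ball has topological dimension $d$, and hence positive $\mathcal H^d$-measure (Hurewicz and Wallman, 1941, Ch. VII). By the area formula, $D\Phi_0$ has rank $d$ on a subset of positive measure in every ball. Thus $T^*g_1=g_0$ on a dense subset of $\Omega$, and on all of $\Omega$ by continuity. ∎

**Proof of Theorem 4.1.** Part 2 is Lemma C.1 applied to the coordinate functions.

For part 1, let $A$ bound both Lipschitz constants. Take a geodesic segment of small length $r$ in $M_0$, and let $E\subset M_1$ be its image under $T$. Since $E$ is connected, its $r$-neighbourhood contains at least $\operatorname{diam}E/(4r)$ disjoint balls of radius $r$. The neighbourhood therefore has measure at least $c_1r^{d-1}\operatorname{diam}E$. Its image under $\Phi_1$ lies in a ball of radius $2Ar$, so
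$$
c_1r^{d-1}\operatorname{diam}E\le C(2Ar)^d .
$$
Hence $T$ is Lipschitz, and by symmetry so is $T^{-1}$. In particular, $D\Phi_0=D\Phi_1\,DT$ almost everywhere.

The mass bound also gives $\nu\ll\mathcal H^d$. By the area formula, $D\Phi_1$ then has rank $d$ almost everywhere. Equality of the CDCs yields $DT\,g_0^{-1}DT^\top=g_1^{-1}$ almost everywhere. So $T$ and $T^{-1}$ are both 1-Lipschitz. ∎

**Proof of Theorem 4.2.** *Common eigenfunctions.* The hypothesis says that $P^0_\tau p=P^1_\tau p$ for every polynomial $p$ of degree at most two on $S$, and every $\tau$ in an interval. Both sides are analytic in $\tau>0$ with values in $L^2(\nu)$, so they agree for all $\tau>0$. Letting $\tau\to0$ in $G_\tau$ shows that the CDCs agree.

Both generators have discrete spectrum. By uniqueness of exponential expansions, each coordinate function has the same spectral components for $L_0$ and $L_1$. Let $\mathcal U$ be the family of these components. They are eigenfunctions, and hence smooth, on both manifolds. They separate points, because the eigenfunction expansion of $P_\tau\Phi$ converges uniformly and $P_\tau\Phi\to\Phi$. Lemma C.1 now shows that $T$ is a smooth local isometry on a dense open set $\Omega$.

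*The analytic case.* Suppose the geometry on $M_0$ is real-analytic. Let $\mathcal B$ be the algebra of functions that are smooth on both manifolds. For $f\in\mathcal B$ we have $L_0f=L_1f$ on $\Omega$, where $T$ preserves both metric and measure. By continuity this holds everywhere, so $L_0f\in\mathcal B$. By induction, $L_0^kf=L_1^kf$ for all $k$.

Let $f$ be a polynomial in members of $\mathcal U$. It is analytic on $M_0$ by elliptic regularity, so Cauchy estimates give $\|L_0^kf\|_2\le C^{k+1}(2k)!$. We now use the analytic-vector argument of Nelson (1959). For $i=0,1$ and small $\delta>0$, the bound puts $f$ in the domain of $\cosh(\delta\sqrt{-L_i})$. The two functions
$$
t\mapsto\cos\big(t\sqrt{-L_i}\big)f
$$
are therefore holomorphic on $|\operatorname{Im}t|<\delta$. They have the same Taylor series at zero, so they agree for all real $t$. Averaging against cosines shows that $f$ has the same spectral components for both generators.

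Such $f$ are dense in $L^2(\nu)$ by the Stone–Weierstrass theorem, so $L_0=L_1$ as self-adjoint operators. Since $C^\infty(M_i)=\bigcap_k\operatorname{Dom}(L_i^k)$, the map $T$ is a diffeomorphism. It is isometric on a dense set, and hence everywhere.

*The case $d=2$.* Choose a nonconstant $u\in\mathcal U$. Its gradient norms agree on $\Omega$, and hence everywhere. So its critical set $Z$ is the same on both surfaces.

Near a point outside $Z$, choose smooth coordinates $(u,v_i)$ on $M_i$ with $\nu=du\,dv_i$. Then $T(u,v)=(u,\theta(u,v))$, with $\theta$ continuous and monotone in $v$. Since $T$ preserves the measure of every small rectangle, $\theta(u,v)=\pm v+b(u)$ for a continuous function $b$.

The family $\mathcal U$ separates the points of each level arc of $u$. On either surface, the points where some member has nonzero derivative along the arc are therefore open and dense in the arc. Every level arc thus meets $\Omega$, so $b$ is smooth. Hence $T$ is a local diffeomorphism off $Z$, and by density a local isometry there.

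If $\nabla u$ vanished to infinite order at a point, the eigenvalue equation would make $u$ do the same. Strong unique continuation (Aronszajn, 1957) excludes this. So at every point of $Z$, some partial derivative of $u$ vanishes with nonzero gradient, and $Z$ lies in countably many smooth curves.

By Sard's theorem, almost every coordinate segment in a given direction meets $Z$ in a countable set. Along such a segment, $T$ is continuous and preserves length away from a countable closed set. So the distance between the images of its endpoints is at most its length. By continuity this holds for all coordinate segments, and $T$ is 1-Lipschitz. The same argument applies to $T^{-1}$. ∎

**Proof of Corollary 5.2.** Suppose the algebra is dense in $H^1(M,g)$. Take any $g'\in\mathcal G$, and let $T=\Phi_{g'}^{-1}\circ\Phi_g$. If $f_n\circ\Phi_g\to u$ in $H^1(M,g)$, then $f_n\circ\Phi_{g'}$ is Cauchy in $H^1(M,g')$, because the observed geometries agree. Its limit is $u\circ T^{-1}$, and its gradient norm is $|\nabla u|_g\circ T^{-1}$.

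Taking $u$ to be any distance function shows that $T^{-1}$ is 1-Lipschitz. It is also injective and preserves volume, so its derivative is isometric almost everywhere. For a smooth embedding $j$ of $M$, the observations $j$ of $(M,g)$ and $j\circ T^{-1}$ of $(M,g')$ then have the same observed geometry. Theorem 4.1(1) makes $T$ an isometry. So all members of $\mathcal G$ are isometric, a contradiction. ∎
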